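# Optimal Tests for the Additive Model with Dependent Categorical Predictors Having Many Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for testing that $P$ categorical predictors have no effect in an additive model, when each has of order $k$ levels and their dependence is unknown and unrestricted. We assume that $P$ is fixed, that no level has probability of larger order than $1/k$, that the errors are i.i.d. with unknown variance, and that the errors and the regression function have bounded kurtosis. The answer changes at an explicit sample size $n^*$, and we obtain it whenever $n/n^*$ stays away from one. Above $n^*$, the smallest detectable proportion of explained variance is of order $\sqrt k/n$, as for a single predictor, and the generalized likelihood ratio (GLR) test attains it. Below $n^*$, the rate for two predictors is $k^{9/10}/n$, and it is attained by combining the GLR test with a marginal test. For three or more predictors below $n^*$, no test beats guessing in the worst case, however small the noise. For three predictors with $k$ levels each, $n^*\approx2.754k$.

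## 1 Introduction

An additive model writes a regression function as a sum of one-dimensional components. For a regular design, such a sum can be estimated at the rate of a single component (Stone, 1985). Fan and Jiang (2005) developed GLR tests for this model with continuous predictors. Mandal (2019) considered discrete and categorical predictors with fixed numbers of levels, where the test detects effects of size $n^{-1/2}$. That analysis replaces the numerator of the GLR statistic by the sum of the one-way sums of squares. The replacement is asymptotically exact for pairwise independent predictors, but under dependence the two statistics differ. It is natural to ask which of them is optimal, and how much dependence costs.

These questions affect the rate when the predictors have many levels, as in data classified by worker and firm. Boos and Brownie (1995) and Akritas and Papadatos (2004) studied the analysis of variance with many levels. Ingster et al. (2010) and Arias-Castro et al. (2011) found detection boundaries in regression with independent or weakly correlated regressors. For Gaussian regressors with unknown covariance, Verzelen and Gassiat (2018) showed that the explained variance cannot be estimated consistently when the dimension is much larger than $n$. Kong and Valiant (2018) gave positive results for well-conditioned covariances. Jochmans and Weidner (2019) related estimation in a two-way layout to the connectivity of the observed graph. To our knowledge, the minimax testing rate for arbitrarily dependent categorical predictors was not known, even for two predictors.

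In this paper we determine that rate under the conditions of Appendix A, outside a narrow window around $n^*$. The sample size needed to detect a fixed proportion of explained variance is of order $k^{1/2}$ for one predictor and $k^{9/10}$ for two. For three or more it is $(1+o(1))n^*$. With equal numbers of levels, $n^*$ is the satisfiability threshold of random XOR formulas. The pairwise independent case has the one-predictor rate for every $P$, so the whole loss is due to dependence.

Section 2 describes the model and Section 3 the tests. Section 4 states the results, and Section 5 discusses their scope. Appendix A lists the conditions, Appendix B studies the residual degrees of freedom, and Appendix C contains the proofs of the theorems.

## 2 The Additive Model with Many Levels

Let $X_p$ take values in a set $V_p$ of $k_p$ levels, for $p=1,\dots,P$. The sets $V_p$ are disjoint and $V$ is their union. A *cell* is an element $x$ of $V_1\times\dots\times V_P$, and $v\in x$ means that $v$ is one of its coordinates. The vector $X=(X_1,\dots,X_P)$ has an unknown distribution $\mu$ on the cells. We observe a random sample from

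$$Y_i=\alpha+\sum_{p=1}^P m_p(X_{pi})+\epsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $Em_p(X_p)=0$ and $\operatorname{Var}\epsilon_i=\sigma^2$. Put $m=\sum_pm_p$, and let

$$\eta=\frac{Em^2}{Em^2+\sigma^2}$$

be the proportion of explained variance. For $\eta_n\in(0,1)$ we test

$$H_0:m=0\qquad\text{against}\qquad H_1:\eta\ge\eta_n .$$

The *risk* of a test is its largest type I error plus its largest type II error, over all models satisfying (C1)–(C4) in Appendix A. Let $\mathcal R(\eta_n)$ be the infimum of the risk over all tests. We call $r_n$ the *optimal rate* if $\mathcal R(\eta_n)\to0$ when $\eta_n/r_n\to\infty$, and $\mathcal R(\eta_n)\to1$ when $\eta_n/r_n\to0$.

The critical sample size is

$$n^*=\inf_{a\in(0,1)^P}\frac{\sum_pk_p\psi(a_p)}{\prod_pa_p},\qquad \psi(a)=a+(1-a)\log(1-a)=\sum_{j\ge2}\frac{a^j}{j(j-1)}.\tag{2.2}$$

For $P\ge2$ we have $\min_pk_p\le n^*\le|V|$, and for $P=2$ we have $n^*=\sqrt{k_1k_2}$. If all $k_p$ equal $k$, the convexity of $y\mapsto\psi(e^y)$ gives $n^*=Pk\inf_a\psi(a)/a^P$, with the following values.

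| $P$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $n^*/(Pk)$ | 0.5 | 0.9179 | 0.9768 | 0.9924 |

For $P\ge3$ these are the known thresholds for random XOR satisfiability and cuckoo hashing (Dubois and Mandler, 2002; Dietzfelbinger et al., 2010).

## 3 The Generalized Likelihood Ratio Test and a Marginal Test

Let $A$ be the $n\times|V|$ matrix of level indicators, and let $\nu=n-\operatorname{rank}A$ be the residual degrees of freedom. With bin smoothers, backfitting converges to the least squares fit (Buja et al., 1989). Let $RSS_1$ be its residual sum of squares, and let $RSS_0=\sum_i(Y_i-\bar Y)^2$. Given a critical value $t_n$, the *GLR test* rejects when

$$\nu\ge t_n^2\quad\text{and}\quad\frac{RSS_0}{n-1}>(1+t_nb)\frac{RSS_1}{\nu},\qquad b^2=\frac1\nu-\frac1n .\tag{3.1}$$

Thus it rejects for large values of $\lambda_n=n(RSS_0-RSS_1)/RSS_1$.

The second test uses one-way sums of squares with their diagonal terms removed, in the manner of Zhong and Chen (2011). Put $n_1=\lfloor n/2\rfloor$. Let $\hat\alpha$ and $\hat s^2$ be the sample mean and variance of the last $n-n_1$ responses, and define

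$$U=\frac1{n_1(n_1-1)}\sum_{i\ne j\le n_1}\sum_{p=1}^P1\{X_{pi}=X_{pj}\}(Y_i-\hat\alpha)(Y_j-\hat\alpha).\tag{3.2}$$

The *marginal test* rejects when $U>t_n\hat s^2/(n\sqrt k)$. The *combined test* rejects when either test does.

We say that a test *attains* $r_n$ if its risk tends to zero whenever $t_n\to\infty$, $t_n=o(\sqrt k)$ and $\eta_n/(t_nr_n)\to\infty$.

## 4 Optimal Rates

Throughout, $\delta\in(0,1)$ is fixed. All lower bounds already hold with normal errors. The first theorem is a benchmark of a familiar kind.

**Theorem 1.** *Assume (C1)–(C4). If $P=1$, or if the class is restricted to pairwise independent predictors, the optimal rate is $\sqrt k/n$. The marginal test attains it.*

### 4.1 Above the Critical Sample Size

**Theorem 2.** *Assume (C1)–(C4), $P\ge2$ and $n\ge(1+\delta)n^*$. The optimal rate is $\sqrt k/n$. The GLR test attains it.*

In this range dependence does not affect the rate, even when there are fewer observations than parameters.

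### 4.2 Two Predictors

**Theorem 3.** *Assume (C1)–(C4), $P=2$ and $n\le(1-\delta)\sqrt{k_1k_2}$. The optimal rate is $k^{9/10}/n$. The combined test attains it.*

To see where the exponent comes from, define

$$\theta_v=E[m(X)1\{v\in X\}],\qquad\gamma=\frac{\sum_{v\in V}|\theta_v|}{(Em^2)^{1/2}}.\tag{4.1}$$

The number $\gamma$ measures how much of the effect is visible in the one-way margins. The marginal test detects $\eta\gg\sqrt k/(n\gamma^2)$. Dependence can make $\gamma$ very small, but Lemma 2 shows that

$$\gamma\sum_x\mu(x)^2\ge c/k^2 .$$

Hiding the effect from the margins therefore creates repeated cells, and these supply residual degrees of freedom. The GLR test then detects $\eta\gg k\sqrt\gamma/n$. The two bounds meet at $\gamma=k^{-1/5}$, and the lower bound shows that no other feature of the data helps.

As $n$ crosses $n^*$, the optimal rate falls from $k^{-1/10}$ to $k^{-1/2}$.

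### 4.3 Three or More Predictors

**Theorem 4.** *Assume (C1)–(C4), $P\ge3$ and $n\le(1-\delta)n^*$. Then $\mathcal R(\eta_n)\to1$ for every sequence $\eta_n\in(0,1)$.*

With three predictors there are enough cells to hide the effect without creating any residual degree of freedom. Theorems 1–4 immediately give the following.

**Corollary 1.** *Assume (C1)–(C4), and let $\eta_n$ be a constant in $(0,1)$. Then the minimax risk behaves as follows.*

| Predictors | $\mathcal R\to1$ if | $\mathcal R\to0$ if |
|---|---|---|
| $P=1$, or pairwise independent | $n/k^{1/2}\to0$ | $n/k^{1/2}\to\infty$ |
| $P=2$ | $n/k^{9/10}\to0$ | $n/k^{9/10}\to\infty$ |
| $P\ge3$ | $n\le(1-\delta)n^*$ | $n\ge(1+\delta)n^*$ |

The second row covers $n$ near $n^*$ as well, because observations may be discarded.

### 4.4 Continuous Covariates

Now add nuisance terms $\sum_{q=1}^Qm_{P+q}(Z_q)$ to (2.1), as in Mandal (2019). In (C4) and in the definition of $\eta$, replace $m$ by $\tilde m=m(X)-E[m(X)\mid Z]$.

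**Corollary 2.** *Assume (C1)–(C5). If $P\ge2$ and $n\ge(1+\delta)n^*$, the optimal rate is $\sqrt k/n$, and a GLR test with binned covariates attains it. Theorem 4 and the lower bound of Theorem 3 remain valid.*

## 5 Discussion

The joint and the marginal sums of squares have different roles. The GLR test is rate optimal for arbitrary dependence above $n^*$. The marginal test is rate optimal under pairwise independence. For two predictors below $n^*$, their combination is rate optimal.

In the least favourable models of Theorems 3 and 4, the components $m_p$ are much larger than their sum. This is strong concurvity, as occurs under close assortative matching. If it is excluded by assuming $\gamma\ge c$, Lemma 3 restores the rate $\sqrt k/n$.

We have not determined the rate when $n/n^*\to1$. We also have no matching upper bound for two predictors below $n^*$ in the presence of continuous covariates. The analysis of the GLR test uses the common error variance.

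## Appendix A: Regularity Conditions

The constants $P$, $M\ge4$ and $\kappa>1$ are fixed, and $n,k\to\infty$.

- **(C1)** $k\le k_p\le Mk$ for every $p$.
- **(C2)** $c_v:=\Pr(X_p=v)\le\kappa/k_p$ for every $v\in V_p$.
- **(C3)** The errors are i.i.d. and independent of the regressors, with $E\epsilon=0$, $\sigma^2>0$ and $E\epsilon^4\le M\sigma^4$.
- **(C4)** $Em^4\le M(Em^2)^2$.
- **(C5)** (Corollary 2 only.) $Q$ is fixed, $Z\in[0,1]^Q$, and $|m_{P+q}(z)-m_{P+q}(z')|\le M\sigma|z-z'|^{\beta}$ for a known $\beta\in(1/2,1]$.

The constant $\kappa$ may be arbitrarily close to one.

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $k$. Upper bounds are proved along arbitrary sequences of models, which makes them uniform. By passing to subsequences we assume that $k_p/k\to\beta_p$. Since $n^*$ is monotone and homogeneous in $(k_p)$, the ratio $n^*/k$ tends to the value $\tau^*$ of (2.2) at $(\beta_p)$. An event is *negligible* if its probability is $O(k^{-j})$ for every $j$. The standard normal density is $\phi$.

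## Appendix B: Residual Degrees of Freedom

The first lemma is a tool, and is a rank version of an extremal property of uniform hashing suggested by Walzer (2021, Section 7). Its proof uses pinned variables, as in Ayre et al. (2020), and a comparison argument of Hamilton–Jacobi type.

**Lemma 1.** *For every $\mu$ and every $a\in(0,1)^P$,*

$$E\nu\ge n\prod_pa_p-\sum_pk_p\psi(a_p)-\sqrt n .$$

*If (C1) holds, $P\ge2$ and $n\ge(1+\delta)n^*$, then $\nu\ge cn$ with probability tending to one.*

*Proof.* For $t\in[0,1]$ and $h\in[0,\infty)^V$, form a random matrix with $|V|$ columns. Independently, it has Poisson$(tn\mu(x))$ copies of the indicator row of each cell $x$, and Poisson$(h_v)$ copies of each unit row $e_v$. Let $F(t,h)$ be its expected nullity, which is a smooth function. Let $\pi_v$ be the probability that $e_v$ lies in the row space.

A new row lowers the nullity exactly when it is outside the row space. The row of $x$ is inside whenever all $e_v$ with $v\in x$ are. These are increasing events, so they are positively correlated (Harris, 1960). Hence

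$$\partial_{h_v}F=-(1-\pi_v),\qquad\partial_tF\ge-n\sum_x\mu(x)\Big(1-\prod_{v\in x}\pi_v\Big).$$

Write $a_v=a_p$ for $v\in V_p$, and define

$$G(t)=\min_{h\ge0}\Big\{F(t,h)+\sum_v(1-a_v)h_v\Big\}.$$

The minimum is attained at some $h(t)$, because $F\ge0$. The partial derivatives in $h$ are nonnegative there, so $\pi_v\ge a_v$ for every $v$. The function $G$ is Lipschitz, and wherever it is differentiable,

$$G'(t)=\partial_tF(t,h(t))\ge-n\Big(1-\prod_pa_p\Big).$$

Since $F(0,h)=\sum_ve^{-h_v}$, we have $G(0)=|V|-\sum_pk_p\psi(a_p)$. Also $F(1,0)\ge G(1)$. Thus the expected rank for a Poisson$(n)$ sample is at most $\sum_pk_p\psi(a_p)+n(1-\prod_pa_p)$. Passing to exactly $n$ rows changes it by at most $\sqrt n$.

For the second claim, fix $a$ with $\sum_p\beta_p\psi(a_p)\le(1+\delta/2)\tau^*\prod_pa_p$. This gives $E\nu\ge cn$. Replacing one row changes the rank by at most one, so $\operatorname{Var}\nu\le n$ by the Efron–Stein inequality. ∎

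**Lemma 2.** *Let $P=2$ and $m\ne0$, and assume (C1), (C2) and (C4). Then $\gamma\sum_x\mu(x)^2\ge c/k^2$. If also $n\le Mk$ and $n^2\sum_x\mu(x)^2\to\infty$, then $\nu\ge cn^2\sum_x\mu(x)^2$ with probability tending to one.*

*Proof.* Scale so that $Em^2=1$, and write $m(x)=u_{x_1}-u_{x_2}$. Put $K=4\sqrt M$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{1/2\le|m|\le K\}$ has probability at least $1/(2M)$. Split it into events $B_j$ according to $u_{X_1}\in[j,j+1)$, $j\in\mathbb Z$, and let $w_j=\mu(B_j)$.

Let $\chi_j(y)$ be $y-j$ truncated to $[-K-1,K+1]$. The product $m(X)\{\chi_j(u_{X_1})-\chi_j(u_{X_2})\}$ is always nonnegative, and it equals $m^2\ge1/4$ on $B_j$. Taking expectations,

$$\frac{w_j}4\le\sum_{v\in V_1}\theta_v\chi_j(u_v)-\sum_{v\in V_2}\theta_v\chi_j(u_v)\le(K+1)\gamma .$$

Let $N_j$ be the number of levels with $|u_v-j|\le K+1$. Then $\sum_jN_j\le Ck$, and $B_j$ contains at most $N_j^2$ cells. Sum over $j$ with $w_j>0$. Hölder's inequality, followed by Cauchy–Schwarz within each $B_j$, gives

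$$c\gamma^{-1/3}\le\sum_jw_j^{2/3}\le\Big(\sum_j\frac{w_j^2}{N_j^2}\Big)^{1/3}\Big(\sum_jN_j\Big)^{2/3}\le C\Big(k^2\sum_x\mu(x)^2\Big)^{1/3}.$$

This is the first claim.

Next, $\nu$ is at least the number of cells observed twice or more. Since $n\mu(x)\le C$, this number has mean at least $cn^2\sum_x\mu(x)^2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so its variance is at most its mean. ∎

## Appendix C: Proofs

### C.1 Upper Bounds

**Lemma 3.** *Assume (C1)–(C4) and $t_n\to\infty$. The type I errors of both tests tend to zero. Under $H_1$:*

*(a) The GLR test has power tending to one if $n\eta_n\to\infty$ and $\Pr(\nu\ge\underline\nu)\to1$ for numbers $\underline\nu\ge t_n^2$ satisfying $t_n^2\min(n,k)/(n\underline\nu)=o(\eta_n^2)$.*

*(b) The marginal test has power tending to one if $\gamma^2\eta_nn/(t_n\sqrt k)\to\infty$.*

*Proof.* For the GLR test take $\sigma=1$ and condition on the design. Let $\Pi_0$ and $\Pi_1$ be the projections on the constants and on the columns of $A$. Put

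$$B=\frac{I-\Pi_0}{n-1}-\frac{I-\Pi_1}{\nu}.$$

Then $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=1/\nu-1/(n-1)\le b^2$. By (C3), a quadratic form in the errors has variance at most $M$ times the squared Frobenius norm of its matrix. Chebyshev's inequality, applied to $\epsilon^TB\epsilon$ and to $RSS_1/\nu$, bounds the type I error by $8M/t_n^2$.

Under $H_1$, let $S^2$ be the sample variance of the values of $m$. By (C4), $S^2/Em^2\to1$ in probability, and $Em^2\ge\eta_n$. Since $I-\Pi_1$ annihilates the mean vector,

$$Y^TBY=S^2+O_p(S/\sqrt n)+O_p(b),\qquad RSS_1/\nu=O_p(1).$$

Finally $b^2=\operatorname{rank}A/(n\nu)\le C\min(n,k)/(n\nu)$. This proves (a).

For the marginal test take $\operatorname{Var}Y=1$. Then $\hat s^2\to1$ in probability and $\Delta=\hat\alpha-\alpha=O_p(n^{-1/2})$. Condition on the second half of the sample, with $|\Delta|\le1$. The mean of $U$ is $\Theta=\sum_v(\theta_v-c_v\Delta)^2$.

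Put $w_v=E[(Y-\hat\alpha)^21\{v\in X\}]$. By Cauchy–Schwarz and (C2)–(C4), $\sum_vw_v^2\le C/k$. With $a=1/(n\sqrt k)$, the variance formula for a U-statistic gives

$$\operatorname{Var}U\le\frac Cn\sum_v(\theta_v-c_v\Delta)^2w_v+\frac C{n^2}\sum_vw_v^2\le C(\Theta a+a^2).$$

Moreover $\Delta^2\sum_vc_v^2=o_p(a)$. Under $H_0$ it follows that $U=O_p(a)$. Under $H_1$ we have $\sum_v\theta_v^2\ge\gamma^2\eta_n/|V|$, so the condition in (b) gives $U/(t_na)\to\infty$ in probability. ∎

*Upper bound in Theorem 1.* Here $E(m\mid X_p)=m_p$, and $\|m_p\|_2^2\ge\|m\|_2^2/P$ for some $p$. Since $\|m_p\|_4\le\|m\|_4$, we get $\|m_p\|_1\ge\|m_p\|_2^3/\|m_p\|_4^2\ge c\|m\|_2$. Thus $\gamma\ge c$, and Lemma 3(b) applies.

*Upper bound in Theorem 2.* By Lemma 1, Lemma 3(a) applies with $\underline\nu=cn$.

*Upper bound in Theorem 3.* If $\gamma\ge k^{-1/5}$, use Lemma 3(b). Otherwise Lemma 2 gives $\sum_x\mu(x)^2\ge ck^{-9/5}$, and Lemma 3(a) applies with $\underline\nu=cn^2k^{-9/5}$. ∎

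### C.2 Tools for the Lower Bounds

In each construction the levels receive independent standard normal scores $u=(u_v)$. The scores determine an additive function $f_u$ and an intensity $\Lambda_u$ on the cells, with total mass $|\Lambda_u|$.

Given $u$, draw $N\sim\text{Poisson}(|\Lambda_u|)$ cells independently from $\mu_u=\Lambda_u/|\Lambda_u|$. Call this list $\mathbf X=(x^1,\dots,x^N)$, and put $s_i=f_u(x^i)$. The joint density of $(u,\mathbf X)$ is

$$\prod_v\phi(u_v)\;\frac{e^{-|\Lambda_u|}}{N!}\prod_{i=1}^N\Lambda_u(x^i).\tag{C.1}$$

Put $\rho^2=2\eta_n/(1-\eta_n)$, so that $\min(\rho^2,1)\le4\eta_n$. Let $Y=\rho s+\epsilon$ with standard normal errors. Let $Y^0$ be a vector of $N$ independent $N(0,1+\rho^2)$ variables.

**Lemma 4.** *Suppose that, with probability tending to one, $|\Lambda_u|\ge(1+c)n$, $\mu_u$ satisfies (C2), and the first four moments of $f_u$ under $\mu_u$ are within $o(1)$ of the standard normal moments. If the total variation distance between $(\mathbf X,Y)$ and $(\mathbf X,Y^0)$ tends to zero, then $\mathcal R(\eta_n)\to1$.*

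*Proof.* For such $u$, the two experiments sample from models in $H_1$ and $H_0$ respectively, with the mean of $\rho f_u$ absorbed in $\alpha$. Also $\Pr(N\ge n)\to1$. Apply any test to the first $n$ observations and average its errors over $u$. ∎

**Lemma 5.** *Let $1\le L\le k^{2/3}$ and $\omega=(L/k)^{1/2}\log k$. Suppose that $|F|\le CL$ and $E|F(u_1,\dots,u_j)|\le C$. Consider the average of $F(u_{v_1},\dots,u_{v_j})$ over a product of $j$ disjoint sets of at least $ck$ levels. Outside a negligible event, it is within $\omega$ of its mean.*

*Proof.* As in Hoeffding (1963, Section 5), the average is a convex combination of means of at least $ck$ independent copies of $F$. These have variance at most $CL$. By Jensen's inequality, Bernstein's bound applies, and it gives the probability $2\exp(-c\log^2k)$. ∎

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The next lemma is a weak form of the Hellinger subadditivity of Jayram (2009).

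**Lemma 6.** *Let $p$ be the law of $(W_1,\dots,W_J)$, let $p_j$ be the conditional law of $W_j$ given its predecessors, and let $q=\prod_jq_j$. If $\varepsilon=\sum_jE_ph^2(p_j,q_j)$, then $\mathrm{TV}(p,q)\le C\sqrt\varepsilon$.*

*Proof.* Put $D_j=\sqrt{q_j/p_j}(W_j)-1$. Its conditional mean is $-h^2(p_j,q_j)/2$, and its conditional second moment is at most $h^2(p_j,q_j)$. Thus $E\sum D_j^2\le\varepsilon$ and $E|\sum D_j|\le\sqrt\varepsilon+\varepsilon/2$. When $\sum D_j^2\le1/4$, we have $\log(q/p)\ge2\sum D_j-2\sum D_j^2$. Hence $\mathrm{TV}=E_p(1-q/p)_+\le2\sqrt\varepsilon+7\varepsilon$. ∎

We also use Mecke's formula (Last and Penrose, 2017, Chapter 4). The expected sum of a function over ordered tuples of distinct points of a Poisson process equals the intensity-weighted sum, over tuples of cells, of its expectation with those points added.

*Lower bound in Theorems 1 and 2.* Let $\Lambda_u$ be uniform with mass $2n$, and let $f_u(x)=u_{x_1}$. Given $\mathbf X$, the vector $Y$ is normal with covariance $(1+\rho^2)(I+B)$, where

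$$B_{ij}=\frac{\rho^2}{1+\rho^2}1\{i\ne j,\ x^i_1=x^j_1\}.$$

Now $E\|B\|_F^2\le C\eta_n^2n^2/k\to0$. When $\|B\|_F\le1/2$, the Kullback–Leibler divergence from the law of $Y^0$ is at most $\|B\|_F^2$. Lemma 4 applies. ∎

### C.3 Lower Bound in Theorem 3

**Step 1: the design.** Put $L=k^{1/5}$, so that $\omega=k^{-2/5}\log k$. Let $n'=(1+\delta/2)n$, and let $d_v=n'/k_p$ for $v\in V_p$. Put $g=1/(\phi+\varepsilon_0)$, with $\varepsilon_0>0$ fixed and so small that $J=\int g\phi^2$ exceeds both $1/\kappa$ and $1/(1+\delta/2)$. Define

$$H(a,b)=L\phi(L(a-b))\,e^{(a-b)^2/4}\,g\Big(\frac{a+b}2\Big),$$

$$\Lambda_u(x)=\frac{n'}{k_1k_2}H(u_{x_1},u_{x_2}),\qquad f_u(x)=L(u_{x_1}-u_{x_2}).$$

With $s=L(a-b)$ and $t=(a+b)/2$,

$$H(a,b)\phi(a)\phi(b)\,da\,db=\phi(s)\,ds\;g(t)\phi(t)^2\,dt.\tag{C.2}$$

Let

$$D(a)=\int H(a,b)\phi(b)\,db=\int\phi(s)e^{s^2/(4L^2)}g\Big(a-\frac s{2L}\Big)\phi\Big(a-\frac sL\Big)ds .$$

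Since $g\phi\le1$, we have $\sup D\le1+o(1)$. Both $D$ and $\log g$ are even and bounded, and their first two derivatives are bounded.

Outside a negligible event,

$$\sup_a\Big|\frac1{k_p}\sum_{v\in V_p}H(a,u_v)-D(a)\Big|\le2\omega,\qquad p=1,2.\tag{C.3}$$

To see this, apply Lemma 5 on a grid of mesh $k^{-2}$ in $[-k,k]$, and use $|\nabla H|\le CL^2$. For $|a|>k$, both terms are exponentially small when $\max_v|u_v|\le k/2$.

Apply Lemma 5 also to $Hs^j$, $0\le j\le4$, and use (C.2). This gives $|\Lambda_u|=(J+o(1))n'$ and the moment condition of Lemma 4. By (C.3), the total intensity at a level $v$ is at most $(1+o(1))d_v$, so (C2) holds. Let $\mathcal G$ be the set of $u$ with all these properties.

**Step 2: the observed graph.** View the observations as edges of a bipartite multigraph on $V$. Let $\ell$ denote the number of edges of a component, and ignore isolated levels. Fix $u\in\mathcal G$ and put $\vartheta=1-\delta/4$.

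The exploration of a component is dominated by an alternating Poisson branching process. Its two offspring means are bounded, and their product is at most $\vartheta^2<1$. So the size of the component of any level has a uniformly exponential tail. In particular, $\max\ell\le\log^2k$ outside a negligible event.

The expected number of components is at most $Cn$. We also have

$$E\sum_{\text{components with }\ell\ge2}\ell^8\le\frac{Cn^2}k,\qquad E\sum_{\text{components with a cycle}}\ell^2\le\frac{Cn^2L}{k^2},\tag{C.4}$$

where a repeated cell counts as a cycle. Both bounds follow from Mecke's formula and the exponential tails. For the first, pairs of adjacent edges have total intensity at most $C\sum_vd_v^2\le Cn^2/k$. For the second, regard $\Lambda_u$ as a $k_1\times k_2$ matrix. Its row and column sums give $\|\Lambda_u\|_{op}\le\vartheta$. The cycles of length $2j$ have total intensity at most

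$$\operatorname{tr}(\Lambda_u\Lambda_u^T)^j\le\vartheta^{2j-2}\|\Lambda_u\|_F^2\le C\vartheta^{2j-2}n^2L/k^2 .$$

After such a cycle is added, its component has $E\ell^2\le Cj^2$. Summing over $j$ proves (C.4).

**Step 3: one component given the rest.** Condition on $\mathbf X$. Take a component $\mathcal C$ with $\ell\le\log^2k$, and condition also on all scores outside it. As a function of the scores in $\mathcal C$,

$$|\Lambda_u|=\text{const}+\sum_{v\in\mathcal C}\{d_vD(u_v)+\zeta_v(u_v)\}+O(\ell^2L/k).\tag{C.5}$$

Here $d_vD(a)+\zeta_v(a)$ is the intensity from a level $v$ with score $a$ to the levels outside $\mathcal C$. The functions $\zeta_v$ depend only on the outside scores. On $\mathcal G$ they satisfy $\|\zeta_v\|_\infty\le C\omega$, by (C.3). We assume this bound in Steps 3–5.

Let $\mathbb P$ be the conditional law of the vector $s\in\mathbb R^\ell$ of values of $f_u$ on $\mathcal C$, as given by (C.1). Let $\mathbb P^\circ$ be the law obtained by deleting the $\zeta_v$ and the remainder from (C.5). Then $d\mathbb P/d\mathbb P^\circ=1+O(\ell\omega)$, and $\mathbb P^\circ$ is invariant under $s\mapsto-s$.

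Under $\mathbb P^\circ$, the density of the scores is a centred Gaussian density multiplied by a factor $e^{O(\ell)}$. Under that Gaussian density, $s$ has covariance at most $2I$. Therefore

$$\mathbb P^\circ(|s|^2>y)\le e^{C\ell-y/8}.$$

It follows that $E^\circ|s|^4\le C\ell^2$. It also follows that the complement of $\mathcal B=\{|s|\le\log^2k\}$ is negligible under both laws.

Write $h_{\mathcal C}^2$ for the squared Hellinger distance between the law of $\rho s+\epsilon$ under $\mathbb P$ and $N(0,(1+\rho^2)I_\ell)$.

**Step 4: components with a cycle.** The equal mixture of $N(y,I)$ and $N(-y,I)$ has chi-square divergence $\cosh(|y|^2)-1$ from $N(0,I)$. Its squared Hellinger distance is therefore at most $2|y|^4$. The squared distance between $N(0,I_\ell)$ and $N(0,(1+\rho^2)I_\ell)$ is at most $C\ell\rho^4$. The symmetry of $\mathbb P^\circ$, convexity and $h^2\le2$ now give

$$h_{\mathcal C}^2\le C\ell^2(\eta_n^2+\omega^2).\tag{C.6}$$

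**Step 5: trees.** Use the coordinates $(t,s)$, where $t$ is the average of the two scores on the first edge. Then $u_v=t+\xi_v$, where $\xi_v$ is linear in $s$ and $|\xi_v|\le\xi:=\sum_i|s_i|/L$. On $\mathcal B$ we have $\ell\xi\le L^{-1}\log^5k\le1$.

The density of $\mathbb P^\circ$ with respect to $N(0,I_\ell)$ is proportional to $G(s)=\int e^{F(t,s)}dt$, where

$$F(t,s)=-\sum_{v\in\mathcal C}\Big\{\frac{u_v^2}2+d_vD(u_v)\Big\}+\sum_{\text{edges }vv'}\log g\Big(\frac{u_v+u_{v'}}2\Big)+\frac{|s|^2}{4L^2}.$$

By Taylor's theorem, $F(t,s)-F(t,0)=F_1(t,s)+O(\ell\xi^2)$. The linear term $F_1$ is odd in $t$, and $|F_1|\le C\ell\xi(1+|t|)$.

The probability density $\pi(t)\propto e^{F(t,0)}$ is even. Since $F(t,0)=-(\ell+1)t^2/2+O(\ell)$, it has Gaussian tails uniformly in $\ell$. So $F_1$ integrates to zero against $\pi$, and

$$G(s)/G(0)=1+O(\ell^2\xi^2)\qquad\text{on }\mathcal B.\tag{C.7}$$

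When $\ell=1$, the function $F$ depends on $s$ only through the terms $d_vD$. In that case the error in (C.7) is $O(\xi^2n/k)$.

We now restore the deleted terms. Since $L/k\le\omega^2$, they replace $G$ by

$$\tilde G(s)=G(s)\{1+O(\ell^2\omega^2)\}-\sum_{v\in\mathcal C}\int e^{F(t,s)}\zeta_v(t+\xi_v)\,dt .$$

In the integral for $v$, substitute $t-\xi_v$ for $t$. Since $F(t-\xi_v,s)-F(t,0)=O(\ell\xi(1+|t|))$, that integral equals $G(0)\{\int\zeta_v\pi+O(\ell\xi\omega)\}$. Thus, on $\mathcal B$, the ratio $\tilde G/G$ is a constant close to one plus $O(\ell^2\omega(\omega+\xi))$. Consequently

$$h^2(\mathbb P,\mathbb P^\circ)\le k^{-6/5}\log^Ck=o(1/k).$$

Let $r=G/G(0)$ on $\mathcal B$ and $r=1$ elsewhere, and normalize $r$ to be a density with respect to $N(0,I_\ell)$. This law is within $o(1/k)$ of $\mathbb P^\circ$ in squared Hellinger distance. By (C.7), the Gaussian $L^2$ norm of $r-1$ is at most $C\ell^4/L^2$.

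Since $r-1$ is even and has mean zero, its Hermite expansion starts at degree two. Passing from $s$ to $(\rho s+\epsilon)/\sqrt{1+\rho^2}$ multiplies the terms of degree $j$ by $\{\rho^2/(1+\rho^2)\}^{j/2}$. We conclude that

$$h_{\mathcal C}^2\le C\eta_n^2\ell^8/L^4+o(1/k),\tag{C.8}$$

and the first term has an extra factor $(n/k)^2$ when $\ell=1$.

**Step 6: summation.** Given $\mathbf X$, order the components. The responses on earlier components are functions of the scores outside $\mathcal C$ and of independent errors. By convexity of $h^2$, the expected term for $\mathcal C$ in Lemma 6 is at most $Eh_{\mathcal C}^2$.

There are at most $|V|$ components, so negligible events contribute $o(1)$. By (C.4), (C.6), (C.8) and $L\omega^2\to0$,

$$E\sum_{\mathcal C}h_{\mathcal C}^2\le C\eta_n^2\Big(\frac{n^3}{k^2L^4}+\frac{n^2}{kL^4}+\frac{n^2L}{k^2}\Big)+o(1)\le\frac{C\eta_n^2n^2}{k^{9/5}}+o(1).$$

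This tends to zero when $\eta_nn/k^{9/10}\to0$. Lemmas 6 and 4 complete the proof. ∎

### C.4 Proof of Theorem 4

The minimax risk is nonincreasing in $n$, so take $n=\lfloor(1-\delta)n^*\rfloor$. Put $n'=(1-\delta/2)n^*$ and $\tau=(1-\delta/4)\tau^*$. Fix an integer $w$ with $\tau(1+P^2/w)<\tau^*$.

We place hidden scores on a spatially coupled design (Kudekar et al., 2011; Walzer, 2021). The coupling keeps the rows of the design matrix linearly independent up to $n^*$. Step 1 follows the potential method of Yedla et al. (2014).

**Step 1: a recursion.** For an array $a_p(z)\in[0,1]$, $z\in\mathbb Z$, put $\bar a_p(y)=w^{-1}\sum_{z=y}^{y+w-1}a_p(z)$ and

$$(\Phi a)_p(z)=1-\exp\Big\{-\frac{\tau}{\beta_pw}\sum_{\substack{z-w<y\le z\\ y\ge1}}\ \prod_{q\ne p}\bar a_q(y)\Big\}.$$

We claim that $\Phi^r1\to0$ pointwise as $r\to\infty$.

The iterates decrease to a fixed point $a$. It is nondecreasing in $z$ and vanishes for $z\le0$. Let $\alpha_p=\lim_{z\to\infty}a_p(z)<1$, and let $\Delta$ denote the backward difference. Since $\psi'(a)=-\log(1-a)$, the fixed point equation gives a formula for $\beta_p\psi'(a_p(z))$. Multiply it by $\Delta a_p(z)$ and sum over $z$ and $p$. By convexity of $\psi$,

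$$\sum_p\beta_p\psi(\alpha_p)\le\tau\sum_{y\ge1}\sum_p\Delta\bar a_p(y)\prod_{q\ne p}\bar a_q(y).$$

By Bonferroni's inequality, the inner sum is at most

$$\Delta\Big(\prod_p\bar a_p\Big)(y)+\sum_{p<q}\Delta\bar a_p(y)\,\Delta\bar a_q(y)\prod_{j\ne p,q}\alpha_j .$$

Also $\Delta\bar a_p\le\alpha_p/w$ and $\sum_y\Delta\bar a_q(y)\le\alpha_q$. Hence

$$\sum_p\beta_p\psi(\alpha_p)\le\tau(1+P^2/w)\prod_p\alpha_p .$$

By the definition of $\tau^*$, some $\alpha_p$ is zero. The fixed point equation then forces $a=0$.

**Step 2: the design.** Split each $V_p$ into $T\ge w$ blocks of sizes $k_p/T+O(1)$. Define a base intensity $\lambda$ by giving mass $n'/T$ to each $y\in\{1,\dots,T-w+1\}$. That mass is spread by choosing, independently for each $p$, a uniform block among $y,\dots,y+w-1$ and a uniform level in it. Then $\lambda\le Ck^{1-P}$, and $\lambda$ is constant on products of blocks.

Put $L=k^{2/3}$, $g(t)=\min(e^{t^2/(2P)},K)$ and $\varphi=g\phi$. Define

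$$H(t_1,\dots,t_P)=c_0L\phi\Big(L\sum_pt_p\Big)\prod_pg(t_p),$$

$$\Lambda_u(x)=\lambda(x)H(u_{x_1},\dots,u_{x_P}),\qquad f_u(x)=L\sum_{v\in x}u_v .$$

For $K=\infty$, the convolution power $\varphi^{*(P-1)}(t)$ is a multiple of $e^{-t^2/(2P)}$. Choose $c_0$ so that $c_0g\,\varphi^{*(P-1)}=1$ in that case. For finite $K$ the following facts hold.

- (i) Integrating one argument of $H$ against $\phi$ leaves $c_0\varphi_L(\sum t_p)\prod g(t_p)$, taken over the other arguments. Here $\varphi_L$ is $\varphi$ convolved with $N(0,L^{-2})$. This function is bounded and Lipschitz, uniformly in $L$.
- (ii) Integrating all arguments but one leaves $c_0g\,\varphi^{*(P-1)}+O(1/L)\le1+o(1)$.
- (iii) For $0\le j\le4$, $E[Hf_u^j]=c_0\int s^j\phi(s)\varphi^{*P}(s/L)\,ds\to J\int s^j\phi(s)\,ds$. Here $J=c_0\varphi^{*P}(0)$, which increases to one as $K\to\infty$.

Fix $K$ and $T$ so that $J'=J(T-w+1)/T$ exceeds both $1/\kappa$ and $(1-\delta)/(1-\delta/2)$.

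Apply Lemma 5 to every product of blocks, conditionally on zero, one or two scores. The last case is possible because $P\ge3$. Outside a negligible event, $|\Lambda_u|=(J'+o(1))n'$ and the moment condition of Lemma 4 holds. On each product of blocks, the $\Lambda_u$-mass of the cells containing a given level is at most $1+o(1)$ times their $\lambda$-mass. This gives (C2). For distinct levels we also have

$$\sum_{x\ni v}\Lambda_u(x)\le C,\qquad\sum_{x\ni v,v'}\Lambda_u(x)\le\frac Ck,\qquad\sum_{x\ni v,v',v''}\Lambda_u(x)\le\frac{CL}{k^2}.\tag{C.9}$$

The last bound uses only $H\le CL$. Fix such a $u$ in Steps 3 and 4.

**Step 3: there are no deep trees.** A $0$-tree at a level $v$ is $v$ itself. An $(r+1)$-tree at $v$ is an observation containing $v$, together with $r$-trees at its other $P-1$ levels. These $r$-trees must share no level and must avoid $v$. Let $\pi_r(v)$ be the probability that an $r$-tree at $v$ exists.

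Condition on the observations that avoid $v$, and apply Jensen's inequality. The probability that increasing events occur on disjoint sets of cells is at most the product of their probabilities (van den Berg and Kesten, 1985). Hence

$$\pi_{r+1}(v)\le1-\exp\Big\{-\sum_{x\ni v}\Lambda_u(x)\prod_{v'\in x,\,v'\ne v}\pi_r(v')\Big\}.$$

For large $k$ we have $(1+o(1))n'/k_p\le\tau/\beta_p$. By Step 2 and induction, $\pi_r(v)\le(\Phi^r1)_p(z)$ when $v$ lies in block $z$ of $V_p$.

By Step 1, a fixed number of iterations makes $\max_v\pi_r(v)$ as small as we wish. After that we use $\max\pi_{r+1}\le C(\max\pi_r)^2$. So $\max\pi_R\le k^{-2}$ for some $R=O(\log\log k)$. With probability tending to one, no $R$-tree exists.

**Step 4: the design matrix has a small right inverse.** Consider the incidence graph, which joins each observation to its $P$ levels. We first show that, with probability tending to one, no connected set of $j\le6R+1$ observations spans two independent cycles.

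Order such a set so that each observation after the first meets the earlier ones. Then either two observations each contain at least two earlier levels, or one contains at least three. By Mecke's formula and (C.9), the expected number of such sets is at most

$$\sum_{j\le6R+1}Ck\,(Cj^3)^j\Big(\frac1{k^2}+\frac L{k^2}\Big)=k^{-1/3+o(1)} .$$

Now peel the sample in rounds. In each round, delete every observation having a level that belongs to no other remaining observation. We claim that nothing survives $R$ rounds, provided that there is no $R$-tree and no set of the kind just excluded.

Suppose that an observation $o$ survives. Every level of an observation surviving $r\ge1$ rounds lies in another observation surviving $r-1$ rounds. So, from any level $v$ of $o$, we can grow $R$ generations of non-backtracking walks in the pattern of an $R$-tree. Since no $R$-tree exists, two distinct walks starting with the edge $ov$ have the same endpoint.

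Do this for three levels of $o$. The six walks form a connected graph with at most $6R+1$ observations, so it has at most one cycle. Then one of the three edges $ov$ is a bridge whose far side is a tree. Distinct non-backtracking walks entering that tree have distinct endpoints. This contradiction proves the claim.

Let $A$ now be the $N\times|V|$ design matrix. With probability tending to one, every level occurs at most $\log k$ times, and then $\|A\|_{op}^2\le P\log k$. For $y\in\mathbb R^N$, let $y^{(r)}$ be its part on the observations deleted in round $r$. Evaluating $A^Ty$ at the levels responsible for these deletions gives

$$|y^{(r)}|\le|A^Ty|+\|A\|_{op}\,|(y^{(1)},\dots,y^{(r-1)})| .$$

Hence $|y|\le(2+\|A\|_{op})^R|A^Ty|=k^{o(1)}|A^Ty|$. Let $\mathcal E$ be the event that $A$ has full row rank and that its pseudoinverse satisfies $\|A^+\|_{op}\le k^{1/12}$. This event depends only on $\mathbf X$, and we have shown that $\Pr(\mathcal E)\to1$.

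**Step 5: the signal looks like noise.** Return to the joint law (C.1). We have $s=LAu$. As a function of $u$, the density (C.1) is proportional to $e^W\prod_i\phi(s_i)$, where

$$W=-\frac{|u|^2}2-|\Lambda_u|+\sum_vN_v\log g(u_v)$$

and $N_v$ is the number of observations containing $v$.

We claim that $E|\nabla_uW|^2\le Ck$. The function $\log g$ is Lipschitz. Also $EN_v^2\le C$, because the intensity at $v$ is at most $C$ outside a negligible event and at most $CL$ always. It remains to bound the second moment of

$$\partial_v|\Lambda_u|=\sum_{x\ni v}\lambda(x)\,\partial_vH(u_{x_1},\dots,u_{x_P}).$$

Expand the square. We have $|\partial_vH|\le CL^2(1+|f_u(x)|)\phi(f_u(x))$, and $f_u(x)$ has density at most $C/L$. So $E(\partial_vH)^2\le CL^3$, and the diagonal terms contribute at most $CL^3k^{1-P}\le C$.

Two distinct cells containing $v$ differ in some other coordinate. Each of the two scores in that coordinate occurs in only one factor. Integrating them out and using (i) bounds the expected product by $C$. The off-diagonal terms therefore contribute at most $C(\sum_{x\ni v}\lambda(x))^2\le C$. The claim follows.

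On $\mathcal E$, write $u=u^0+A^+s/L$ with $u^0\in\ker A$. Given $(\mathbf X,u^0)$, the vector $s$ has density proportional to $e^W$ with respect to $N(0,I_N)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) bounds its Kullback–Leibler divergence from $N(0,I_N)$ by half the conditional mean of $|\nabla_sW|^2$. Since $\nabla_sW=(A^+)^T\nabla_uW/L$,

$$E[1_{\mathcal E}\,\mathrm{KL}]\le\frac{k^{1/6}}{2L^2}\,E|\nabla_uW|^2\le Ck^{-1/6}.$$

By Pinsker's inequality, replacing $s$ by independent standard normal variables changes the law of $(\mathbf X,s)$ by $o(1)$ in total variation. Hence $(\mathbf X,Y)$ and $(\mathbf X,Y^0)$ are within $o(1)$ of each other, uniformly in $\rho$. Lemma 4 completes the proof. ∎

### C.5 Proof of Corollary 2

For the lower bounds, take $Z$ independent of everything else and set the nuisance terms to zero.

For the upper bound take $\sigma=1$. Cut the range of each covariate into $\lceil n^{1/(2\beta)}\rceil=o(n)$ equal bins. Let $\Pi_0$ project on the bin indicators, and let $\Pi_1$ project on these together with the columns of $A$. Put $\nu_j=n-\operatorname{rank}\Pi_j$ and $RSS_j=|(I-\Pi_j)Y|^2$. Reject when

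$$RSS_0/\nu_0>(1+t_n\sqrt k/n)\,RSS_1/\nu_1 .$$

By Lemma 1, $\nu_1\ge cn$ with probability tending to one, and always $\nu_0-\nu_1\le|V|$. The matrix $B=(I-\Pi_0)/\nu_0-(I-\Pi_1)/\nu_1$ therefore has trace zero, $\operatorname{tr}B^2\le Ck/n^2$ and $\|B\|_{op}\le C/n$. By (C5), the nuisance vector is within Euclidean distance $C$ of the range of $\Pi_0$.

Let $\mathbf m$ and $\tilde{\mathbf m}$ be the vectors of values of $m$ and $\tilde m$, and put $S^2=|(I-\Pi_0)\mathbf m|^2/\nu_0$. As in Lemma 3,

$$Y^TBY=S^2+O_p(S/\sqrt n)+O_p(\sqrt k/n),\qquad RSS_1/\nu_1=1+o_p(1).$$

Under $H_0$ we have $S=0$, so the type I error tends to zero.

Under $H_1$, let $\Pi'$ project on the span of the range of $\Pi_0$ and the vector $\mathbf m-\tilde{\mathbf m}$. It depends only on the covariates and has rank $o(n)$. Given the covariates, the entries of $\tilde{\mathbf m}$ are independent and centred. Hence

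$$E|\Pi'\tilde{\mathbf m}|^2=E\sum_i\Pi'_{ii}\tilde m_i^2\le\{o(n)\cdot nE\tilde m^4\}^{1/2}=o(n)E\tilde m^2 .$$

Thus $S^2\ge|(I-\Pi')\tilde{\mathbf m}|^2/n\ge(1-o_p(1))\eta_n$, and the power tends to one. ∎

## References

Akritas MG, Papadatos N (2004) Heteroscedastic one-way ANOVA and lack-of-fit tests. J Amer Statist Assoc 99:368–382

Arias-Castro E, Candès EJ, Plan Y (2011) Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. Ann Statist 39:2533–2556

Ayre P, Coja-Oghlan A, Gao P, Müller N (2020) The satisfiability threshold for random linear equations. Combinatorica 40:179–235

van den Berg J, Kesten H (1985) Inequalities with applications to percolation and reliability. J Appl Probab 22:556–569

Boos DD, Brownie C (1995) ANOVA and rank tests when the number of treatments is large. Statist Probab Lett 23:183–191

Buja A, Hastie T, Tibshirani R (1989) Linear smoothers and additive models. Ann Statist 17:453–555

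Dietzfelbinger M, Goerdt A, Mitzenmacher M, Montanari A, Pagh R, Rink M (2010) Tight thresholds for cuckoo hashing via XORSAT. Proc ICALP; arXiv:0912.0287

Dubois O, Mandler J (2002) The 3-XORSAT threshold. Proc FOCS

Fan J, Jiang J (2005) Nonparametric inferences for additive models. J Amer Statist Assoc 100:890–907

Gross L (1975) Logarithmic Sobolev inequalities. Amer J Math 97:1061–1083

Harris TE (1960) A lower bound for the critical probability in a certain percolation process. Proc Cambridge Philos Soc 56:13–20

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Amer Statist Assoc 58:13–30

Ingster YI, Tsybakov AB, Verzelen N (2010) Detection boundary in sparse regression. Electron J Stat 4:1476–1526

Jayram TS (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. Proc APPROX-RANDOM

Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Statist 11:286–295

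Jochmans K, Weidner M (2019) Fixed-effect regressions on network data. Econometrica 87:1543–1560

Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. Proc NeurIPS

Kudekar S, Richardson T, Urbanke R (2011) Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. IEEE Trans Inform Theory 57:803–834

Last G, Penrose M (2017) Lectures on the Poisson process. Cambridge University Press

Mandal A (2019) An optimal test for the additive model with discrete or categorical predictors. arXiv:1906.06828

Stone CJ (1985) Additive regression and other nonparametric models. Ann Statist 13:689–705

Verzelen N, Gassiat E (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24:3683–3710

Walzer S (2021) Peeling close to the orientability threshold: spatial coupling in hashing-based data structures. Proc SODA; arXiv:2001.10500

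Yedla A, Jian YY, Nguyen PS, Pfister HD (2014) A simple proof of Maxwell saturation for coupled scalar recursions. IEEE Trans Inform Theory 60:6943–6965

Zhong PS, Chen SX (2011) Tests for high-dimensional regression coefficients with factorial designs. J Amer Statist Assoc 106:260–274
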